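\documentclass[twocolumn,pre,aps,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Spontaneous Disorder in the Information-Optimal Renormalization Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximizing the real-space mutual information (RSMI) selects a coarse-graining rule, and has been argued to suppress correlations in the renormalized disorder. We ask where the flow goes if the rule is optimized in every block, for the given disorder realization, and the step is iterated. For the zero-field Ising chain with binary block spins we find the maximizer among all stochastic rules. We then start from i.i.d.\ positive couplings with $\log\tanh K$ of finite, arbitrarily small variance. For every block size $L\ge2$ and buffer size $B$, the disorder fails to self-average, and the correlation coefficients of $\log\tanh K$ asymptotically sum to $-1/2$, the lowest possible value. For $L\ge6$, $1\le B\le L-2$ and $2B+1\ne L$, the rescaled flow converges to a random fixed point which does not depend on the initial distribution. For couplings bounded away from zero and infinity, and buffers not too close to $0$ or $L$, the mean coupling decays as a universal power of the scale, although the chain is paramagnetic. In higher dimensions, for spin-flip symmetric rules on a finite torus, arbitrarily weak continuous disorder randomizes the optimal rule at every temperature, and the one-step renormalized correlations at high temperature.
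\end{abstract}

\maketitle

\section{Introduction}

A real-space renormalization group (RG) transformation replaces a block of spins by a smaller variable \cite{Kadanoff}. It is therefore a lossy compression, and information theory offers criteria for what a compression should keep \cite{IB}. Koch-Janusz and Ringel \cite{KJR} proposed to keep the variable which has the largest mutual information with the distant environment of the block, the real-space mutual information (RSMI). This notion of relevance was later linked to that of field theory \cite{Gordon}.

Lenggenhager, G\"okmen, Ringel, Huber and Koch-Janusz \cite{LGRHK} argued that the prescription also keeps the renormalized theory simple. For disordered systems they found that it suppresses correlations between the renormalized couplings. Their formal argument assumes that no RSMI is lost. Their numerical test, on the dilute Ising chain, applies one rule to all blocks and all disorder realizations. They went on to suggest adapting the rule to the local disorder, and local optimization has since become the basis of RSMI methods for inhomogeneous systems \cite{Inhom}.

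An adapted rule is itself random, and it feeds its randomness back into the Hamiltonian. What happens to the disorder when such a step is iterated? To our knowledge this question has not been examined. Here we answer it for the zero-field random Ising chain with nonvanishing couplings and binary block spins.

The answer is the opposite of what a fixed rule gives. Under fixed decimation the couplings stay independent \cite{GBCW}, and their logarithms self-average. We prove that under RSMI maximization any initial disorder, however weak, grows to relative size of order one and becomes strongly anticorrelated. For blocks of at least six spins, and all but at most three buffer sizes between one and the block size, we prove convergence to a universal random fixed point. Under similar restrictions, and for bounded disorder, the mean coupling decays only as a power of the scale, whereas the typical one decays exponentially. Such a separation is usually associated with infinite-randomness criticality \cite{Fisher}. Here it is produced entirely by the RG scheme.

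The cause is that the optimal rule of the clean system breaks inversion symmetry, so that infinitesimal disorder can choose between very different rules. We show that this mechanism is present in all dimensions. It has no counterpart for fixed rules, whose RG maps are continuous wherever they are defined \cite{vEFS}.

The closest earlier results on exact optimizers concern one step of a clean system. Decimation was identified as the best rule for two-spin blocks of the chain, within a two-parameter ansatz, in Ref.~\cite{LGRHK}. Bertoni and Renes \cite{BR} noted that convexity makes the optimum deterministic, and searched numerically through all $2\times2$ rules at zero buffer. Our one-step problem is also a relative of the Courtade--Kumar conjecture \cite{CK}, whose recent proofs \cite{KyTran,MB} concern independent input bits. We need only two bits, but they are correlated and suffer unequal noise. To analyze the flow we use a recursive distributional equation, in the sense of Ref.~\cite{AB}, and the tensorization of maximal correlation \cite{Witsenhausen}.

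Section~\ref{sec:alg} defines the procedure and Sec.~\ref{sec:opt} solves one step. Section~\ref{sec:flow} describes the flow of the disorder, Sec.~\ref{sec:dim} treats higher dimensions, and Sec.~\ref{sec:out} discusses consequences and open problems. The proofs are in the appendices.

\section{The adaptive RSMI algorithm}\label{sec:alg}

Consider spins $x_i=\pm1$, $i\in\mathbb Z$, with Boltzmann weight $\exp\sum_iK_ix_ix_{i+1}$ and $0<K_i<\infty$. Negative couplings can be made positive by a gauge transformation. We give each bond a \emph{length} $\ell_i$, and each spin a \emph{position} $r_i$, by
\begin{equation}
r_{i+1}-r_i=\ell_i=-\log\tanh K_i .
\end{equation}
Then $\langle x_ix_k\rangle=e^{-|r_i-r_k|}$. Any subsequence of the spins forms a nearest-neighbour chain, in which the spins retain their positions.

Fix a block size $L\ge2$ and a buffer size $B\ge0$. The block $\cV_j$ consists of the sites $jL,\dots,jL+L-1$. Its buffer consists of $B$ sites on each side, and its environment $\cE_j$ of everything beyond. Four sites play a special role:
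\begin{equation}\label{eq:inputs}
\begin{aligned}
j_1&=jL, & j_2&=jL+L-1,\\
j_3&=jL-B-1,\quad & j_4&=jL+L+B .
\end{aligned}
\end{equation}
They are the ends of the block and the nearest sites of the environment. We call them the \emph{inputs} of $j$.

A rule is any conditional distribution $P(\cH|\cV_j)$ of a binary variable $\cH$, with values $h=\pm1$. Its RSMI is the mutual information $I(\cH:\cE_j)$ in the thermal ensemble at fixed couplings. One step of the \emph{adaptive} algorithm applies a maximizer of the RSMI to every block. The step is then repeated on the block spins, with the same $L$ and $B$. A superscript $(n)$ denotes the result of $n$ steps, which we call level $n$.

Whenever the chain is random, we assume that the bare lengths are independent and identically distributed (i.i.d.), with mean $\bar\ell$ and variance $\sigma^2<\infty$. Ties between maximizers are resolved by independent fair coins. If the distribution has no atoms, then by Proposition~\ref{prop:rule} there are almost surely no ties, apart from the irrelevant sign of $h$. We write $\PP$, $\EE$ and $\Var$ for statistics over the disorder and the coins.

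\section{Optimality: the exact rule for the chain}\label{sec:opt}

The variational problem can be solved without an ansatz, and without imposing spin-flip symmetry on the rule (proof in Appendix~\ref{app:rule}).

\begin{proposition}\label{prop:rule}
For arbitrary positive couplings let
\begin{equation}\label{eq:Gamma}
\Gamma_j=(r_{j_1}-r_{j_3})-(r_{j_4}-r_{j_2}).
\end{equation}
The maximizers of $I(\cH:\cE_j)$ among all binary rules are $h=\pm x_{j_1}$ if $\Gamma_j<0$, and $h=\pm x_{j_2}$ if $\Gamma_j>0$. If $\Gamma_j=0$, they are exactly these four rules.
\end{proposition}

The algorithm thus keeps the end spin which is closer to the environment. The renormalized Hamiltonian is nearest-neighbour at every level, and the RG equation is exact:
\begin{equation}\label{eq:RG}
r'_j=\begin{cases}r_{j_1},&\Gamma_j<0,\\ r_{j_2},&\Gamma_j>0.\end{cases}
\end{equation}
The proof shows that some information is always lost, so the results of Ref.~\cite{LGRHK} on lossless rules do not apply. It also identifies a sense in which ordinary decimation remains optimal.

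\begin{corollary}\label{cor:avg}
Among binary rules which do not depend on the disorder realization, decimation to a fixed end spin maximizes the disorder average of the RSMI.
\end{corollary}

Under that decimation each $\ell_j^{(n)}$ is a sum of $L^n$ bare lengths. The sums are independent, and their relative variance is $\sigma^2/(\bar\ell^2L^n)$. We now show what changes if one maximizes before averaging.

\section{The flow of the disorder distribution}\label{sec:flow}

\subsection{Generation of correlations}

Let $C_k^{(n)}$ be the correlation coefficient of $\ell_0^{(n)}$ and $\ell_k^{(n)}$, and put
\begin{equation}\label{eq:R}
R=2+\left\lfloor\frac{2(B+1)}{L-1}\right\rfloor .
\end{equation}
The first result covers every geometry, including the choice $L=2$, $B=1$ of Ref.~\cite{LGRHK} (proof in Appendix~\ref{app:corr}).

\begin{proposition}\label{prop:corr}
For all $L\ge2$ and $B\ge0$,
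\begin{equation}\label{eq:width}
\liminf_{n\to\infty}\frac{\Var\ell_0^{(n)}}{(\bar\ell L^n)^2}\ge\frac1{32R^3}.
\end{equation}
Lengths more than $R$ bonds apart are independent, and
\begin{equation}\label{eq:sum}
\sum_{k=1}^RC_k^{(n)}=-\frac12+O(L^{-n}).
\end{equation}
\end{proposition}

The bound (\ref{eq:width}) does not involve the strength of the bare disorder. For any stationary sequence with summable correlations, $1+2\sum_{k\ge1}C_k$ is a normalized spectral density at zero frequency, and cannot be negative. The limit in Eq.~(\ref{eq:sum}) is therefore the strongest total anticorrelation that is possible.

\subsection{The fixed point}

A spin at level $n$ is a bare spin which has been selected $n$ times. Write $+$ if it was selected as a right end, and $-$ if as a left end. Listing these signs, most recent first, gives its \emph{history} $\omega=(\omega_1,\omega_2,\dots)$. For convenience we make histories infinite, by giving each bare spin an independent sequence of fair signs. These have no effect on the flow. Up to $O(L^{-n})$, the spin is displaced from the centre of its cell of $L^n$ bare sites by the fraction
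\begin{equation}\label{eq:w}
w(\omega)=\frac{L-1}2\sum_{k\ge1}\omega_kL^{-k}
\end{equation}
of the cell.

Let $\omega^1,\dots,\omega^4$ be the histories of the four inputs of a block, and put
\begin{equation}\label{eq:S}
S_k=\omega^1_k+\omega^2_k-\omega^3_k-\omega^4_k .
\end{equation}
Let $Y$ be the sign of the first nonzero $S_k$. If positions are replaced by bare site indices and $L\ge4$, Eq.~(\ref{eq:RG}) gives the block spin the history
\begin{equation}\label{eq:F}
F(\omega^1,\dots,\omega^4)=\begin{cases}(-,\omega^1),&Y=-,\\(+,\omega^2),&Y=+.\end{cases}
\end{equation}
Each decision is thus a vote among four earlier decisions, and a tied vote is passed on to older ones.

Let $\cM$ be the set of distributions on $\{\pm\}^{\mathbb N}$ which have no atoms and are invariant under $\omega\to-\omega$. For $\mu\in\cM$, let $T\mu$ be the distribution of $F$ when its arguments are independent with distribution $\mu$. The following is our main result (proof in Appendices~\ref{app:fixed} and \ref{app:indep}).

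\begin{proposition}\label{prop:fixed}
The map $T$ has exactly one fixed point $\mu_*\in\cM$. It is a stationary sequence of signs, with
\begin{equation}\label{eq:moments}
\EE\,\omega_1\omega_2=\frac38,\qquad \EE\,\omega_1\omega_3=\frac{70029}{2^{18}} .
\end{equation}
Let $L\ge6$ and $1\le B\le L$.

(i) The history of a spin at level $n$ converges in distribution to $\mu_*$.

(ii) If also $B\le L-2$ and $2B+1\ne L$, then
\begin{equation}\label{eq:limit}
\frac{\ell_j^{(n)}}{\bar\ell L^n}\longrightarrow 1+W_{j+1}-W_j
\end{equation}
in distribution, jointly for any finite set of $j$. Here the $W_j$ are independent copies of $w(\omega)$ with $\omega\sim\mu_*$.
\end{proposition}

The limit (\ref{eq:limit}) is an exact fixed point of Eq.~(\ref{eq:RG}) followed by rescaling by $L$. It has no memory of the bare distribution, and does not depend on $B$. Neighbouring lengths have correlation coefficient exactly $-1/2$. The distribution of a single length has no atoms, but it is carried by a Cantor set of dimension $\log3/\log L$.

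\subsection{Typical and mean couplings}

Since $\mu_*$ has no atoms, the typical coupling decays exponentially in the scale $L^n$. The mean is dominated by rare pairs of nearby bare spins which survive on opposite sides of a block boundary. Let $p_*$ be the probability that $Y=+$ when $\omega^2=(+,+,\dots)$ and the other three histories are independent samples of $\mu_*$. We obtain the following (proof in Appendix~\ref{app:mean}).

\begin{proposition}\label{prop:mean}
Let $L\ge6$ and $R\le B\le L-1-R$. Let the bare couplings lie in a compact subset of $(0,\infty)$. Then
\begin{equation}
\EE K_0^{(n)}=(L^n)^{-\zeta+o(1)},\qquad\zeta=\frac{2\log(1/p_*)}{\log L},
\end{equation}
where $0.70<p_*<0.80$.
\end{proposition}

The condition on the buffer holds for $L=8$, $B=2$, and whenever $4\le B\le L-5$. All bare correlations of these chains decay exponentially, uniformly in the realization. The power law arises only from the choice of surviving spins.

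\section{Higher dimensions}\label{sec:dim}

Consider the zero-field nearest-neighbour Ising model on a $d$-dimensional torus, $d\ge2$, whose side is a multiple of $L$ exceeding $2L+2B+2$. Blocks are cubes of side $L\ge2$. The environment of a block is the complement of the concentric cube of side $L+2B$. The couplings are $K_b=K+\delta\xi_b$, where the $\xi_b$ are i.i.d., bounded, and have a density. As in the ansatz of Ref.~\cite{LGRHK}, we now require $P(-h|-\cV)=P(h|\cV)$. We identify rules which differ by the sign of $h$. The next statement is proved in Appendix~\ref{app:dim}.

\begin{proposition}\label{prop:dim}
(i) For every $K$ and every $\delta>0$, the optimal rule of a block is almost surely unique and deterministic. No given rule is optimal with probability greater than $1/2$.

(ii) Fix the geometry and the distribution of $\xi_b$, and let $K>0$ be small enough. For all small $\delta>0$ the optimal rule is decimation to one of the $2^d$ corners, each with probability $2^{-d}$. For adjacent blocks $0$ and $1$,
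\begin{equation}
\liminf_{\delta\downarrow0}\Var\big|\langle h_0h_1\rangle\big|>0 .
\end{equation}
\end{proposition}

The reason for (i) is geometric. The optimal block spin depends only on the surface of the block, and some surface configurations are turned into their negatives by inversion. A deterministic binary rule which is odd under spin flip must therefore break inversion symmetry. This remains true at the critical coupling.

\section{Conclusions and Outlook}\label{sec:out}

We have followed the information-optimal RG of the random Ising chain through infinitely many steps. It keeps the Hamiltonian nearest-neighbour, as hoped for in Ref.~\cite{LGRHK}, but it does not keep the disorder distribution simple. Arbitrarily weak disorder selects among symmetry-related rules, and these selections become the dominant disorder at later steps.

Every renormalized chain is an exact marginal of the bare one, so no thermal average is computed incorrectly. The risk lies in reading the flow. A broad universal distribution of couplings, or a power law for their mean, need not indicate a random critical point when the rule is adaptive. For the chain, Corollary~\ref{cor:avg} gives a remedy: average the RSMI over the disorder before maximizing it.

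We have not proved convergence to a fixed point outside the range of Proposition~\ref{prop:fixed}, in particular for $L=2$. We have also excluded vanishing couplings and magnetic fields. In higher dimensions we control only one step. It would be interesting to know whether the adaptive flow of a critical system with irrelevant disorder also ends at a random fixed point.

\appendix

\section{The optimal rule}\label{app:rule}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
Write $u=(v_1,v_2)=(x_{j_1},x_{j_2})$ and $e=(e_1,e_2)=(x_{j_3},x_{j_4})$. By the Markov property the RSMI equals $I(h:e)$, and depends on the rule only through $P(h|u)$.

We first use convexity, as in Ref.~\cite{BR}. If $0<P(+|u)<1$, the second derivative of the RSMI with respect to this number is
\begin{equation}
\sum_h\left[\sum_e\frac{P(u,e)^2}{P(h,e)}-\frac{P(u)^2}{P(h)}\right].
\end{equation}
By the Cauchy--Schwarz inequality it is positive, unless $P(e|h)=P(e|u)$ for both $h$. In that case the RSMI is zero, which is not the maximum. Hence every maximizer is a nonconstant function of $u$. Up to relabelling, it is $v_1$, $v_2$, $v_1v_2$, or the indicator of one value of $u$.

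We compare the losses $I(u:e|h)=I(u:e)-I(h:e)$. Discarding $v_1$ loses $\Delta_1=I(v_1:e_1|v_2)>0$, and discarding $v_2$ loses $\Delta_2=I(v_2:e_2|v_1)>0$.

The product $v_1v_2$ is independent of $(v_1,e_1)$. Its loss is therefore at least
\[
I(v_1:e_1)=I(v_2:e_1)+\Delta_1>\Delta_1 .
\]
Likewise it exceeds $\Delta_2$.

Now let $h$ be the indicator of $-u_0$. It merges $u_0$, of probability $p$, with the two configurations obtained from $u_0$ by flipping one spin, each of probability $q$. Let $f_i(e_i)$ be the likelihood ratio of the environment caused by flipping $v_i$. Under the product measure $P(e|u_0)$, the $f_i$ are independent, positive and nonconstant, with mean one. With averages in that measure, put $\Ent f=\langle f\log f\rangle-\langle f\rangle\log\langle f\rangle$. The definition of conditional mutual information gives
\begin{align*}
I(u:e|h)&=q\Ent f_1+q\Ent f_2\\
&\quad-\Ent(p+qf_1+qf_2),\\
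\Delta_i/2&=q\Ent f_i-\Ent(p+qf_i).
\end{align*}
In the last line, the two values of the retained spin contribute equally, by spin-flip symmetry.

Entropy is subadditive for product measures \cite{BLM}:
\[
\Ent f\le\langle\Ent_{e_1}f\rangle+\langle\Ent_{e_2}f\rangle ,
\]
where $\Ent_{e_i}$ averages over $e_i$ only. Moreover, for nonconstant $f$,
\[
\frac{d}{dc}\Ent(c+f)=\langle\log(c+f)\rangle-\log\langle c+f\rangle<0 .
\]
Together these yield
\[
\Ent(p+qf_1+qf_2)<\sum_{i=1}^2\Ent(p+qf_i).
\]
The indicator thus loses more than $(\Delta_1+\Delta_2)/2$, and only the two decimations remain.

Let $a=r_{j_1}-r_{j_3}$, $b=r_{j_4}-r_{j_2}$ and $c=r_{j_2}-r_{j_1}$. Two spins at distance $r$ share the information
\[
\psi(r)=\sum_{k\ge1}\frac{e^{-2kr}}{2k(2k-1)} .
\]
Given either $v_i$, the spins $e_1$ and $e_2$ are independent. Hence
\begin{multline*}
I(v_1:e)-I(v_2:e)\\
=[\psi(a)-\psi(a+c)]-[\psi(b)-\psi(b+c)].
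\end{multline*}
Since $\psi(r)-\psi(r+c)$ is strictly decreasing in $r$, this has the sign of $b-a=-\Gamma_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Condition on the bonds inside the block. This fixes $P(h|u)$, and leaves $a$ and $b$ exchangeable. The two decimations then have the same average loss. Every other function of $u$ loses at least $(\Delta_1+\Delta_2)/2$ in each realization. By convexity, no stochastic $P(h|u)$ does better.
\end{proof}

\section{Generation of correlations}\label{app:corr}

Write $\omega^{(n)}(j)$ for the history of site $j$ at level $n$, and $w_j$ for the corresponding value of Eq.~(\ref{eq:w}). We use three facts throughout.

\emph{Symmetry.} At each level the histories form a stationary sequence in $j$. Reflection of the chain reverses all choices. The distribution $\mu_n$ of one history is therefore invariant under $\omega\to-\omega$. It has no atoms, because its tail is one of finitely many fair sequences. Thus $\mu_n\in\cM$.

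\emph{Separation.} Call $[j_3,j_4]$ the window of $j$. By Eq.~(\ref{eq:R}), the windows of two sites at distance $k\ge R$ are at distance
\begin{equation}\label{eq:sep}
kL-(L+2B+1)\ge k+1 .
\end{equation}
Taking windows repeatedly gives an interval at each lower level. The history of $j$ is determined by the bare data and coins in these intervals, and $\ell_j^{(n)}$ is determined by those belonging to $j$ and $j+1$. Consequently, sets of sites at mutual distance at least $R$ have jointly independent histories. Also, $\ell_0^{(n)}$ and $\ell_k^{(n)}$ are independent for $k>R$.

\emph{Positions.} By induction on $n$, the spin $j$ at level $n$ has bare index $L^n(j+\frac12+w_j)+O(1)$. For fixed $j,j'$ it follows that
\begin{equation}\label{eq:lln}
\frac{r^{(n)}_{j'}-r^{(n)}_j}{\bar\ell L^n}=j'-j+w_{j'}-w_j+\epsilon_n .
\end{equation}
Up to $O(L^{-n})$, the error is bounded by a constant times $L^{-n}$ times the largest centred partial sum of bare lengths in a fixed interval of $O(L^n)$ bonds. Doob's inequality gives $\EE\epsilon_n^2=O(L^{-n})$. If the lengths are bounded, Hoeffding's inequality and a union bound give
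\begin{equation}\label{eq:hoeff}
\PP(|\epsilon_n|>\varepsilon)\le e^{-c(\varepsilon)L^n}
\end{equation}
for large $n$, with $c(\varepsilon)>0$.

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
We claim that $\Var w_0\ge1/(64R)$ for $n\ge1$. The mean of $w_0$ is zero. For $L\ge3$ we have $|w_0|\ge(L-2)/(2L)\ge1/6$, which suffices.

For $L=2$, consider the first digits of the histories at level $n-1$. Those of sites $0$ and $R$ equal $(-,+)$ with probability $1/4$. On that event one of the $R$ adjacent pairs between them shows $(-,+)$. By stationarity, sites $0$ and $1$ do so with probability at least $1/(4R)$. Whichever of them is then selected, the first two digits of the new history agree, so $|w_0|\ge1/4$. This proves the claim.

By independence and the triangle inequality,
\[
2\Var w_0=\Var(w_R-w_0)\le R^2\Var(w_1-w_0).
\]
Together with Eq.~(\ref{eq:lln}), this gives Eq.~(\ref{eq:width}).

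For fixed $n$, the distance $r_N^{(n)}-r_0^{(n)}$ differs from a sum of $NL^n$ fixed bare lengths by two boundary terms, whose second moments are bounded in $N$. Hence
\begin{align*}
\sum_{k\in\mathbb Z}\Cov(\ell_0^{(n)},\ell_k^{(n)})&=\lim_{N\to\infty}\frac{\Var(r_N^{(n)}-r_0^{(n)})}{N}\\
&=L^n\sigma^2 .
\end{align*}
Dividing by $\Var\ell_0^{(n)}$ and using Eq.~(\ref{eq:width}) gives Eq.~(\ref{eq:sum}).
\end{proof}

\section{The distribution of one history}\label{app:fixed}

\subsection{The map $T$}

For independent arguments with distributions in $\cM$, the sign $Y$ is almost surely defined. It is symmetric in $\omega^1$ and $\omega^2$, so $T\mu$ is also the distribution of $(Y,\omega^1)$. In particular, deleting the first digit turns $T\mu$ into $\mu$, and $T\cM\subset\cM$. The sets $\cM_N=T^N\cM$ therefore decrease with $N$.

In this subsection we replace $\omega^3,\omega^4$ by their negatives, so that $S_k=\sum_{i=1}^4\omega^i_k$. The idea is that the first three digits become universal after two steps, and that later digits rarely matter.

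\begin{lemma}\label{lem:ties}
All distributions in $\cM_2$ agree on the first three digits and satisfy Eq.~(\ref{eq:moments}). Let $k\ge3$, and let $Z$ be the sum of three independent sequences with possibly different distributions in $\cM_{k-1}$. Then, for all $x\in\{\pm1\}^k$,
\begin{equation}\label{eq:tk}
\PP(Z_i=x_i\text{ for }i\le k)\le\tau_k:=0.084\,(0.605)^{k-3}.
\end{equation}
\end{lemma}

\begin{proof}
Under $T\mu$, the correlation of digits $1$ and $k+1$ is $\EE[Y\omega^1_k]=\EE[YS_k]/4$. For $k=1$ this is $\EE|S_1|/4=3/8=:\kappa$.

Suppose next that $\mu\in\cM_1$. Then $\EE[\omega_2|\omega_1]=\kappa\omega_1$, so the event $S_1\ne0$ contributes $\kappa\,\EE|S_1|=3\kappa/2$ to $\EE[YS_2]$. The event $S_1=0$ has probability $3/8$, and on it $YS_2=|S_2|$. There $S_2$ is a sum of independent signs with means $\kappa,\kappa,-\kappa,-\kappa$. Thus $|S_2|=4$ with probability $(1-\kappa^2)^2/8$, and $|S_2|=2$ with probability $(1-\kappa^4)/2$. We obtain
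\[
\frac{\EE[YS_2]}4=\frac{3\kappa}8+\frac{3(3-2\kappa^2-\kappa^4)}{64}=\frac{70029}{2^{18}} .
\]
Under $T\mu$, digits $2$ and $3$ have correlation $\kappa$, and odd moments vanish. This determines the probabilities of all three-digit words. They are invariant under a global sign change and, to six decimals, equal
\[
\begin{array}{ll}
\alpha=0.252142&\text{for }{+}{+}{+},\\
\beta=0.091608&\text{for }{+}{+}{-}\text{ and }{+}{-}{-},\\
\gamma=0.064642&\text{for }{+}{-}{+}.
\end{array}
\]

For $k=3$, the event in Eq.~(\ref{eq:tk}) says that at each digit exactly one of the three words differs from $x$. Let $p_0$ be the probability of $x$, and $p_i$ that of $x$ with digit $i$ reversed. These four numbers are a permutation of $\alpha,\beta,\beta,\gamma$. The $27$ possibilities have total probability
\[
3p_0^3+6p_0(p_1^2+p_2^2+p_3^2)+6p_1p_2p_3 .
\]
For $p_0=\alpha,\beta,\gamma$ this is less than $0.0831$, $0.054$ and $0.045$, respectively.

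For the induction step, let $\mu\in\cM_1$ and $Z'=\omega^2+\omega^3+\omega^4$. Whatever $\omega^1$ is, $Y=+$ if $Z'_1=3$, or if $Z'_1=1$ and $Z'_2=3$. This has probability
\begin{equation}\label{eq:018}
\frac18+\frac38\left(\frac{11}{16}\right)^2\frac5{16}>0.18 .
\end{equation}
The same holds for $Y=-$. Hence, for any distribution in $\cM_2$, the first digit is $+$ with probability in $[0.18,0.82]$ conditionally on all the others.

The probability that three independent signs have sum $1$, or sum $-1$, is multilinear in their parameters. Checking the vertices of $[0.18,0.82]^3$ gives the maximum
\[
0.82^3+2(0.82)(0.18)^2<0.605 .
\]
Deleting the first digit maps $\cM_k$ to $\cM_{k-1}$. Conditioning on the remaining digits therefore proves Eq.~(\ref{eq:tk}) for $k+1$ from the case $k$.
\end{proof}

Let $D_k(\mu,\nu)\in[0,1]$ be the total variation distance between the distributions of the first $k$ digits.

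\begin{lemma}\label{lem:contract}
$T$ has a unique fixed point $\mu_*\in\cM$. For each $k$, $D_k(T^N\mu,\mu_*)\to0$ uniformly in $\mu\in\cM$.
\end{lemma}

\begin{proof}
Let $\mu,\nu\in\cM_N$ with $N\ge3$, and abbreviate $D_k=D_k(\mu,\nu)$. By Lemma~\ref{lem:ties}, $D_3=0$. There is a coupling of $\mu$ and $\nu$ in which, for every $k$, the first $k$ digits disagree with probability exactly $D_k$. For finite words it is obtained by matching as much mass as possible on equal words, then on equal prefixes one digit shorter, and so on. A weak limit gives it for sequences.

Take four independent coupled pairs. Let $Y$ and $Y'$ be the votes of the $\mu$-samples and of the $\nu$-samples. Pass from one to the other by replacing one sequence at a time. If the replaced pair first differs at digit $k+1$, the vote can change only if $S_1=\dots=S_k=0$. By Lemma~\ref{lem:ties}, applied to the other three sequences, this has conditional probability at most $\tau_{\min(k,N+1)}$. Summation by parts gives
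\begin{align*}
\PP(Y\ne Y')&\le4\sum_{k\ge3}(D_{k+1}-D_k)\,\tau_{\min(k,N+1)}\\
&\le4\sum_{k=3}^ND_{k+1}(\tau_k-\tau_{k+1})+4\tau_{N+1}.
\end{align*}
Also, $D_{k+1}(T\mu,T\nu)\le D_k+\PP(Y\ne Y')$.

Let $\bar D_k$ be the limit, as $N\to\infty$, of the $D_k$-diameter of $\cM_N$. Taking suprema and limits in the last two inequalities gives
\[
\bar D_{k+1}\le\bar D_k+\eta,\qquad\eta=4\sum_{i\ge3}\bar D_{i+1}(\tau_i-\tau_{i+1}).
\]
Since $\bar D_3=0$, we have $\bar D_{i+1}\le(i-2)\eta$. Substituting this into the definition of the finite number $\eta$,
\[
\eta\le4\eta\sum_{i\ge3}\tau_i=\frac{0.336}{0.395}\,\eta .
\]
Hence $\eta=0$, and all $\bar D_k$ vanish.

The nested sets $\cM_N$ thus shrink to one sign-symmetric distribution $\mu_*$. It inherits Eq.~(\ref{eq:tk}) for all $k$. It has no atoms, because atoms at $\pm x$ would give $\PP(Z=x)>0$. For $i\ge\max(k,3)$, coupling the first $i$ digits shows that
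\[
D_k(T\mu,T\mu_*)\le4D_i(\mu,\mu_*)+\tau_i .
\]
Take $\mu\in\cM_N$, and let first $N$ and then $i$ tend to infinity. This gives $T\mu_*=\mu_*$. Any fixed point lies in every $\cM_N$, so it equals $\mu_*$.
\end{proof}

Deleting the first digit turns $\mu_*=T\mu_*$ into $\mu_*$, so $\mu_*$ is stationary. Equation~(\ref{eq:moments}) follows from Lemma~\ref{lem:ties}.

\subsection{Comparison with the true flow}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}(i)]
For $L\ge6$ and $1\le B\le L$, Eq.~(\ref{eq:R}) gives
\begin{equation}\label{eq:Rsmall}
R\le4\le L-1,\qquad R\le B+1 .
\end{equation}
The four inputs of a block therefore have independent histories, each with distribution $\mu_n$.

Since $j_1+j_2=j_3+j_4$, Eq.~(\ref{eq:lln}) gives
\begin{equation}\label{eq:GS}
\frac{\Gamma_j}{\bar\ell L^n}=\frac{L-1}2\sum_kS_kL^{-k}+\epsilon'_n ,
\end{equation}
where $\epsilon_n'$ is a sum of two errors of the type $\epsilon_n$. If the first nonzero $S_k$ has index $k$, the main term has sign $Y$ and modulus at least $(L-3)L^{-k}$. So, for each fixed $k$, the event that the first $k$ digits decide $Y$ while the true choice differs from $Y$ has probability $o(1)$ as $n\to\infty$.

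It remains to exclude long ties. Let $m_k(n)$ be the largest $\mu_n$-probability of a word of length $k$. With probability $1/8$, independently of $\omega^1$, the first digits of the other three inputs force $Y=+$. The left end is then rejected, up to an event of probability $o(1)$. The same argument applies to the right end. Hence
\[
m_{k+1}(n+1)\le\tfrac78m_k(n)+o(1),
\]
and $\limsup_nm_k(n)\le(7/8)^k$. Given three inputs, a tie on $k$ digits determines $k$ digits of the fourth, so it has probability at most $m_k(n)$. We conclude that
\begin{equation}\label{eq:agree}
\PP(\text{the true choice differs from }Y)\to0 .
\end{equation}

Thus $\mu_{n+1}-T\mu_n\to0$ in total variation. The map $T$ is $4$-Lipschitz in that distance, so $\mu_{n+N}-T^N\mu_n\to0$ for each fixed $N$. Now let $N\to\infty$ and use the uniformity in Lemma~\ref{lem:contract}.
\end{proof}

\section{Independence of different histories}\label{app:indep}

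We first show that each input has a definite influence on every function of the output.

\begin{lemma}\label{lem:gap}
Let $\omega^1,\dots,\omega^4$ be i.i.d.\ with distribution in $\cM_1$, and let $\Phi$ be a bounded function of $F(\omega^1,\dots,\omega^4)$. Let $\Phi^{(i)}$ be its value after $\omega^i$ is independently resampled, and put $J_i=\EE(\Phi-\Phi^{(i)})^2$. Then $\Var\Phi\le9c^{-5}J_i$ for each $i$, where $c=5/32$.
\end{lemma}

\begin{proof}
Again take $S_k=\sum_i\omega^i_k$. By a prefix we mean the first two digits. Every prefix has probability at least $(1-\kappa)/4=c$.

Write $\Phi=\phi_-(\omega^1)$ if $Y=-$, and $\Phi=\phi_+(\omega^2)$ if $Y=+$. Let $Q(x,y)$ be the root mean square of $\phi_-(\omega^1)-\phi_+(\omega^2)$, given that $\omega^1$ and $\omega^2$ have prefixes $x$ and $y$. If $\bar\phi$ is the midpoint of the means of $\phi_-$ and $\phi_+$, then
\begin{align*}
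\Var\Phi&\le\EE(\phi_--\bar\phi)^2+\EE(\phi_+-\bar\phi)^2\\
&\le\EE[\phi_-(\omega^1)-\phi_+(\omega^2)]^2\le\max_{x,y}Q(x,y)^2 .
\end{align*}
Put $z=(+1,-1)$. If three prefixes add up to $z$, then changing the fourth from $--$ to $++$ changes $Y$ from $-$ to $+$.

Let $i=3$; the case $i=4$ is the same. If $x=z$ or $y=z$, we can choose the prefix of $\omega^4$ so that the three prefixes add up to $z$. Prescribing five prefixes in all, we get $c^5Q(x,y)^2\le J_3$. For general $x,y$, the triangle inequality gives
\[
Q(x,y)\le Q(x,z)+Q(z,z)+Q(z,y),
\]
which proves the claim.

Let $i=1$; the case $i=2$ follows by symmetry. Giving $\omega^3,\omega^4$ the prefixes $-y,z$ shows that $c^5Q(--,y)^2\le J_1$ for every $y$. With probability $1/8$ the other three inputs all begin with $-$, and then $Y=-$ regardless of $\omega^1$. Hence two independent copies of $\phi_-(\omega^1)$ differ in mean square by at most $8J_1$. Given both their prefixes, they differ by at most $8c^{-2}J_1\le c^{-5}J_1$. The triangle inequality yields $Q(x,y)\le2(c^{-5}J_1)^{1/2}$.
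\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}(ii)]
The conditions on $B$ say that the four inputs (\ref{eq:inputs}) are distinct modulo $L$. Each site is therefore an input of at most one block. Taking inputs repeatedly attaches a four-branched tree of descendants to every site, and different sites have disjoint trees. By Eqs.~(\ref{eq:sep}) and (\ref{eq:Rsmall}), distinct nodes of one tree at the same depth are at distance at least $R$.

\emph{Step 1: isolated descendants.} Let $\cD_N\subset\mathbb Z$ be the set of all descendants of $\mathbb Z$ at depth $N$. These sets decrease with $N$, and $\cD_N$ has $4^N$ points per period $L^N$. Choose $m$ with $(L/4)^{m-1}\ge R$. Then some $y\in\cD_{m-1}$ is at distance at least $R$ from the next point of $\cD_{m-1}$ on its right.

Consider its input $y_4$. It lies at least $B+1$ to the right of the other inputs of $y$, and at least $L$ to the right of the inputs of any smaller site. By Eq.~(\ref{eq:sep}), it lies more than $R$ to the left of the inputs of larger points of $\cD_{m-1}$. So $y_4$ is \emph{isolated}: its distance from the rest of $\cD_m$ is at least $R$. By periodicity, every site has an isolated descendant at depth $m$.

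\emph{Step 2: independent pairs.} Start from the true histories at level $n$ and apply $F$ for $N\ge m$ steps. Let $X_z$ be the resulting history at a node $z$ of the tree of site $0$. Heights are counted from the leaves. Let $\cG$ be the collection of histories at the leaves of all other trees. Define the maximal correlation $\rho(z)$ by
\[
\rho(z)^2=\sup_\phi\frac{\Var\EE[\phi(X_z)|\cG]}{\Var\phi(X_z)} .
\]

Divide $\cD_N$ into clusters by cutting it at all gaps of size at least $R$. The clusters have independent histories. By Step 1 their diameters are less than $L^m$. By Eq.~(\ref{eq:sep}), two nodes of our tree at a common height of at least $L^m$ have leaves more than $L^m$ apart, so no cluster meets both sets of leaves.

Let $\cG_z$ be the part of $\cG$ in the clusters which meet the leaves of $z$. At any fixed height of at least $L^m$, the pairs $(X_z,\cG_z)$ are then independent of each other and of the rest of $\cG$.

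\emph{Step 3: contraction.} Let $z$ have children $z_1,\dots,z_4$ of height at least $L^m$, and let $\Phi=\phi(X_z)$ be centred. Use the orthogonal decomposition $\Phi=\sum_{A\ne\emptyset}\Phi_A$ of Ref.~\cite{ES}, where $\Phi_A$ depends on $(X_{z_i})_{i\in A}$ and is centred in each of these variables. By Step 2 the functions $\EE[\Phi_A|\cG]$ are orthogonal. Conditional expectation acts as a tensor product, so, as in Ref.~\cite{Witsenhausen},
\[
\|\EE[\Phi_A|\cG]\|_2\le\|\Phi_A\|_2\prod_{i\in A}\rho(z_i).
\]
By Lemma~\ref{lem:gap},
\[
\sum_{A\ni i}\|\Phi_A\|_2^2=J_i/2\ge g\Var\Phi,\qquad g=c^5/18 .
\]
Let $\bar\rho\ge\max_i\rho(z_i)$. Bound the product by $\rho(z_i)$ if $i\in A$, and by $\bar\rho$ otherwise. This gives, for every $i$,
\begin{equation}\label{eq:deficit}
\bar\rho^2-\rho(z)^2\ge g\,[\bar\rho^2-\rho(z_i)^2].
\end{equation}

Let $\rho_k$ be the largest $\rho(z)$ at height $k\ge L^m$. By Eq.~(\ref{eq:deficit}) it is nonincreasing in $k$. A node at height $k+m$ has an isolated descendant at height $k$. The leaves of that descendant are at distance at least $R$ from those of all other trees, so it has $\rho=0$. Applying Eq.~(\ref{eq:deficit}) along the path between the two nodes, with $\bar\rho=\rho_k$, gives
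\[
\rho_{k+m}^2\le(1-g^m)\rho_k^2 .
\]

Thus the maximal correlation between the history of the root and those of all other sites together tends to zero as $N\to\infty$, uniformly in $n$. For fixed $N$, Eq.~(\ref{eq:agree}) shows that on any finite set of sites these histories equal the true ones at level $n+N$, with probability tending to one as $n\to\infty$. The true histories are therefore asymptotically independent. Part (i), the continuity of $w$, and Eq.~(\ref{eq:lln}) now give Eq.~(\ref{eq:limit}).
\end{proof}

\section{The mean coupling}\label{app:mean}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $A_{n,k}$ be the event that the first $k$ digits of $\omega^{(n)}(0)$ are all $+$ and those of $\omega^{(n)}(1)$ are all $-$. Let $P_{n,k}$ be its probability. On $A_{n,k}$ the two spins are fewer than $2L^{n-k}$ bare bonds apart. Otherwise they are more than $L^{n-k}$ apart.

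The event $A_{n+1,k+1}$ occurs exactly when the sites $L-1,L$ at level $n$ satisfy the translate of $A_{n,k}$, and both are selected. The eight inputs of blocks $0$ and $1$ have consecutive spacings
\[
B+1,\ L-B-1,\ B,\ 1,\ B,\ L-B-1,\ B+1 .
\]
By hypothesis all but the middle one are at least $R$. The six other histories are therefore independent of each other and of the central pair.

Fix a small $\varepsilon>0$, and choose $k_0$ with $\tau_{k_0}<\varepsilon/4$. Let $k\ge k_0$ and condition on the event for the central pair. By Proposition~\ref{prop:fixed}(i) and Lemma~\ref{lem:ties}, for large $n$ the first $k_0$ digits decide both votes in favour of the pair with probability at least $p_*^2-\varepsilon$. They decide neither vote against it with probability at most $p_*^2+\varepsilon$. By Eqs.~(\ref{eq:hoeff}) and (\ref{eq:GS}), the unconditional probability that such a decision differs from the true choice is at most $e^{-cL^n}$, for some $c>0$. Hence
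\begin{equation}\label{eq:rec}
|P_{n+1,k+1}-p_*^2P_{n,k}|\le\varepsilon P_{n,k}+e^{-cL^n}
\end{equation}
for $k\ge k_0$ and large $n$. For every $k\ge0$, the first digits of the six other inputs force both votes with probability $1/64$, so
\begin{equation}\label{eq:rec2}
P_{n+1,k+1}\ge P_{n,k}/64-e^{-cL^n}.
\end{equation}

For the lower bound, fix a large $n_1$ such that
\[
\sum_{k\ge0}64^{k+1}e^{-cL^{n_1+k}}\le\tfrac12 .
\]
Starting from $P_{n_1,0}=1$, Eqs.~(\ref{eq:rec}) and (\ref{eq:rec2}) give
\[
P_{n_1+k,k}\ge\tfrac12\,64^{-k_0}(p_*^2-\varepsilon)^k .
\]
On this event the coupling is bounded below by a positive constant independent of $k$.

For the upper bound, start instead at $n_1=\lceil\sqrt n\rceil$. Equation~(\ref{eq:rec}) gives
\[
P_{n,n-n_1}\le(p_*^2+\varepsilon)^{n-n_1-k_0}+ne^{-cL^{n_1}} .
\]
The coupling is always bounded by the largest bare one. Outside $A_{n,n-n_1}$ it is at most $e^{-c'L^{n_1}}$, which is smaller than any exponential in $n$. Since $\varepsilon$ is arbitrary, $n^{-1}\log\EE K_0^{(n)}\to2\log p_*$.

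Finally, let $Z$ be the sum of three independent samples of $\mu_*$. By sign symmetry,
\[
1-p_*=\sum_{k\ge1}\PP(Z_1=\dots=Z_{k-1}=1,\ Z_k=3).
\]
The first two terms are those of Eq.~(\ref{eq:018}), and the third is $3\alpha^2\beta+6\alpha\beta\gamma$. Their sum lies between $0.206$ and $0.207$. The remaining terms add up to at most $\tau_3=0.084$. Hence $0.70<p_*<0.80$.
\end{proof}

\section{Higher dimensions}\label{app:dim}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
(i) Let $u$ be the configuration on the surface of the block, and $e$ that of the environment. The RSMI depends only on $P(h|u)$, and $P(h)=1/2$. Vary $P(+|u)=1-P(+|-u)$ within $(0,1)$. The second derivative of the RSMI is
\[
\sum_{h,e}\frac{[P(u,e)-P(-u,e)]^2}{P(h,e)} .
\]
It is positive unless $P(e|u)=P(e|-u)$ for all $e$. This identity fails if the only nonzero couplings lie on a straight path from a surface site $i$ to the environment. Both sides are real-analytic in the couplings, so it fails almost everywhere. Almost surely, then, every maximizer is an odd function $h=f(u)$.

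Let $f\ne\pm f'$ be two odd functions. Since $ff'$ is not constant, there are $u$ and $i$ such that flipping $u_i$ changes one of them, say $f$, but not the other. Keep the path from $i$ as above. The rest of the block is connected, so strong couplings of suitable signs freeze it to agree with $u$ up to a common sign $s$. Set all remaining couplings to zero. In the frozen limit $f=\pm x_i$ has positive RSMI, while $f'=\pm s$ has none. The RSMIs of $f$ and $f'$ are thus different analytic functions, and they differ almost surely. This proves uniqueness.

Inversion about the centre of the block fixes no surface site. It therefore maps some $u$ to $-u$, while it preserves the constant configurations. Hence it maps each odd $f$ to a function other than $\pm f$. The two functions are optimal with equal probability, which is at most $1/2$.

(ii) Put $t_b=\tanh K_b$, and expand $\langle f|e\rangle$ in these variables. Because $f$ is odd, only graphs which connect the block to the environment contribute. The smallest are the straight paths $\pi$ of $B+1$ bonds normal to a face. Such a path, from the block site $i(\pi)$ to an environment site $y$, contributes $\hat f_{i(\pi)}e_y\prod_{b\in\pi}t_b$. Here $\hat f_i$ is the uniform average of $f(u)u_i$. Different paths end at different sites, and these are independent at zero coupling. Since the RSMI equals one half of the mean square of $\langle f|e\rangle$ up to fourth-order terms,
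\begin{equation}\label{eq:highT}
I(f:e)=\frac12\sum_\pi\hat f_{i(\pi)}^2\prod_{b\in\pi}t_b^2+\cdots ,
\end{equation}
where the dots are a convergent series of terms of degree at least $2B+3$.

By Parseval's identity $\sum_i\hat f_i^2\le1$, with equality only if $f=\pm u_i$ for some $i$. At most $d$ paths start at a site, with equality only at a corner. For small $t=\tanh K$ and $\delta=0$, the corner decimations therefore beat all other odd functions strictly. By continuity they still do so for small $\delta$. By symmetry all corners are equally likely.

Let $\Sigma(c)$ be the set of $d(B+1)$ bonds on the paths from a corner $c$. At $\delta=0$ all corners have equal RSMI. By Eq.~(\ref{eq:highT}), its derivative in $\delta$ there is
\[
t^{2B+1}\Big[\sum_{b\in\Sigma(c)}\xi_b+O(t)\Big].
\]
Choose any corners $c_0$ and $c_1$ of the two blocks. For another corner $c$ of block $0$, the set $\Sigma(c)$ is disjoint from $\Sigma(c_0)$ and different from $\Sigma(c_1)$. It thus contains a bond outside their union, and the same holds for block $1$. With positive probability, $\xi_b$ is close to the top of its support on $\Sigma(c_0)\cup\Sigma(c_1)$ and close to the bottom elsewhere. On this event $c_0$ and $c_1$ are selected, for small $t$ and all small $\delta$.

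As $\delta\downarrow0$, the correlation $|\langle h_0h_1\rangle|$ tends to $t+O(t^2)$ if the selected corners are nearest neighbours, and to $O(t^2)$ otherwise. Both cases have probability bounded away from zero, which proves the claim.
\end{proof}

\end{document}
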